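# The cost of auto-tuning consensus-based regression with unknown network size and finite precision

Claude

*Autonomous unpublished manuscript*

**Abstract**—A network of $S$ anonymous sensors can estimate $E$ coefficients of a function with one average consensus, but the right amount of regularization depends on $S$. Varagnolo, Pillonetto and Schenato proposed to tune it by averaging $P$ further scalars. We determine how well any such calibration stage can perform. The criterion is the worst-case ratio between its risk and the risk of the best monotone shrinkage, the latter increased by $(\log^5E)/S$. We assume Gaussian noise, bounded signals, eigenfunctions of trigonometric type, and a size $S$ known only to lie between two large powers of $E$. Messages are bounded and are averaged with error at most $S^{-\beta}$, where $1/2<\beta<1$. As $E\to\infty$, the optimal ratio has order $(E/\log^5E)^{2/(P+2)}$ for fixed $P$, and we obtain it with its exact constant when $P\le E$ grows. A bounded ratio thus needs on the order of $\log E$ scalars. This barrier disappears if the sensors add a little noise to their own data: the ratio then tends to one with a single extra scalar, or with none if the sensors share a random seed.

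**Index Terms**—distributed regression, distributed calibration, average consensus, minimax lower bounds, oracle inequalities, dithering

## I. INTRODUCTION

Average consensus lets anonymous sensors compute empirical means without knowing how many they are. It does not tell them how accurate these means are. In nonparametric regression this matters, because the accuracy of the empirical coefficients decides how strongly they should be shrunk.

Varagnolo, Pillonetto and Schenato [1] observe that the network can either estimate its size or try to do without it. They take the second route. After a consensus on $E$ coefficients, every sensor scores $P$ candidate regularization parameters, and a second consensus averages the scores. We ask how far this design can be improved if the $P$ scores are replaced by arbitrary messages, and the final choice by an arbitrary estimator.

*Literature review:* the estimator tuned in [1] comes from [2]. The later work [3] tunes it by unbiased risk estimation, with a known network size and a second consensus of $E$ scalars per candidate. Grid search by consensus is also studied in [4]. Estimating a network's size by averaging Gaussian numbers is analyzed in [5].

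In centralized problems, Bakushinskii [6] showed that parameter choices which ignore the noise level fail in the worst case, although they may succeed on average [7]. Our lower bound builds on the same idea, that noise can be mistaken for signal. Oracle inequalities with unknown variance are proved in [8], [9], [10] for a statistician who holds all the data. Cai and Wei [11] show that interaction helps adaptation to an unknown variance in distributed mean estimation. We know of no earlier lower bound for a calibration stage based on consensus.

*Statement of contributions:* our results are asymptotic in $E$ and hold in the finite-precision model of Assumptions 1 and 2.

- We bound from below the performance of every calibration stage with $P\le E$ scalars, even if each scalar is designed after seeing the previous ones. The bound also covers all one-round protocols with $E+P$ scalars and no shared randomness.
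- We attain the bound by estimating the noise level directly, up to a constant factor for fixed $P$ and with the exact constant when $P\to\infty$. In the worst case, therefore, the second route of [1] cannot substantially beat the first.
- We construct two protocols that escape the bound by perturbing the first consensus. Both are asymptotically as good as the oracle. One uses feedback and $E+1$ scalars, the other a shared seed and $E$ scalars.

We measure errors from the true signal, as in [1, Remark 2], rather than from the centralized estimate.

*Organization of the manuscript:* Sec. II gives the measurement model, Sec. III the benchmark, and Sec. IV the admissible protocols. Sec. V states the lower bound and the three procedures. Sec. VI evaluates the bound and Sec. VII concludes. All proofs are in the appendix.

## II. REGRESSION FRAMEWORK

Sensor $i$ holds an input location $x_i$ and a measurement
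$$y_i=f(x_i)+\nu_i,\qquad i=1,\dots,S. \tag{1}$$
The $x_i$ are independent with known law $\mu$. The $\nu_i$ are independent $\mathcal N(0,1)$ variables, independent of the locations.

Let $\phi=(\phi_1,\dots,\phi_E)^T$ collect the first $E$ eigenfunctions of a kernel, orthonormal in $L^2(\mu)$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_E>0$. The estimand is $b:=\int f\phi\,d\mu\in\mathbb R^E$. We omit the truncation error, which is common to all the estimators considered.

**Assumption 1** The signal satisfies $\|f\|_\infty\le1$. Moreover $\big|\sum_{e\le t}\phi_e(x)^2-t\big|\le1$ for all $x$ and all $t\le E$.

The trigonometric and Walsh systems satisfy the second condition. It implies $\phi_e^2\le3$.

## III. ORACLE-TUNED REGRESSION

The distributed estimator of [1] is
$$b_d(S_g)=\operatorname{diag}\Big(\frac{\lambda_e}{\gamma/S_g+\lambda_e}\Big)\mathcal Z,\qquad \mathcal Z:=\frac1S\sum_{i=1}^S\phi(x_i)y_i, \tag{2}$$
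where $\gamma>0$ is fixed and $S_g$ is to be tuned. Its weights are nonincreasing in $e$, and remain so if the last coefficients are discarded. Our benchmark is therefore
$$R^*(f,S):=\min_{1\ge w_1\ge\dots\ge w_E\ge0}\mathbb E\|\operatorname{diag}(w_e)\mathcal Z-b\|^2. \tag{3}$$
This is the risk of (2) when an oracle knowing $f$ and $S$ chooses $S_g$, the truncation level and the eigenvalues. Remark 5 treats the oracle that chooses only $S_g$.

## IV. DISTRIBUTED PROTOCOLS

### A. The consensus model

Sensor $i$ holds $z_i=(x_i,y_i,\omega_i)$, where the $\omega_i$ are i.i.d. private random seeds. A protocol with $m$ scalars consists of measurable maps $g_1,\dots,g_m$ with values in $[-E,E]$, common to all sensors. At step $t$ every sensor receives
$$a_t=\frac1S\sum_{i=1}^Sg_t(z_i;a_1,\dots,a_{t-1})+\eta_t. \tag{4}$$
The estimate $\hat b$ is any measurable function of the transcript $a=(a_1,\dots,a_m)$.

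If a *shared seed* is available, all these maps may also depend on a common random variable, drawn independently of the signal and the data. Messages given below by unbounded formulas are clipped to $[-E,E]$.

**Assumption 2** Fix $\beta\in(1/2,1)$ and integers $k'>k$ with $k\min\{\beta-\frac12,1-\beta\}\ge10$. The sensors know only that $E^k\le S\le E^{k'}$. The consensus errors are arbitrary, subject to $|\eta_t|\le S^{-\beta}$.

**Remark 3** Since $\beta>1/2$, the consensus error is negligible compared with the sampling error of $\mathcal Z$. Since $\beta<1$, it can hide the contribution of one sensor. The latter is a real restriction: an exact average of integers is a fraction whose denominator divides $S$. Our lower bound does not cover protocols that exploit such arithmetic, or the intermediate states of the consensus iterations. The condition on $k$ has not been optimized.

### B. The performance index

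Choose a slack $\Delta$ with $\log^5E\le\Delta=o(E)$, and put $n:=E/\Delta$. The *oracle ratio* of a protocol is
$$\Gamma:=\sup\frac{\mathbb E\|\hat b-b\|^2}{R^*(f,S)+\Delta/S}, \tag{5}$$
where the supremum is over all admissible signals, sizes and errors. Some slack is needed because $R^*(0,S)=0$.

For $1\le P\le E$ we consider two classes of protocols with $m=E+P$ scalars:

- $\mathcal C_P$, the *calibration protocols*. The first $E$ messages are $\phi_e(x_i)y_i$. The other $P$ are arbitrary, and a shared seed is allowed.
- $\mathcal O_P$, the *one-round protocols*. All messages are arbitrary, but they do not depend on earlier averages, and there is no shared seed.

Once its scores are scaled to the message range, [1, Alg. 1] belongs to $\mathcal C_P$. Its virtual input locations are part of $\omega_i$.

## V. AUTOTUNING: LIMITS AND PROCEDURES

### A. A lower bound

Put $h(s):=\log s+1/s-1$, and let $L\in[1,n]$ be the unique solution of
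$$\log L+\frac P2\,h(L)=\log n. \tag{6}$$
Since $n=L^{1+P/2}e^{-(P/2)(1-1/L)}$, we have $n^{2/(P+2)}\le L\le e\,n^{2/(P+2)}$.

**Proposition 4** Under Assumptions 1 and 2, as $E\to\infty$, every protocol in $\mathcal C_P\cup\mathcal O_P$ satisfies
$$\Gamma\ge\big(\tfrac14-o(1)\big)\,n^{2/(P+2)}\qquad\text{if $P$ is fixed}, \tag{7}$$
$$\Gamma\ge(1-o(1))\,L\qquad\text{if }P\to\infty. \tag{8}$$

The terms in (6) can be read as follows:

- a network that measures pure noise produces almost the same $\mathcal Z$ as a network $L$ times larger that measures a suitable weak signal, spread over all coefficients;
- however they are designed, the other $P$ scalars reveal about the noise level only what one $\chi^2_P$ variable would;
- the small network then resembles the large one with probability about $e^{-Ph(L)/2}$;
- keeping the noise costs a factor $n$, while discarding the signal costs a factor $L$, and (6) balances the two mistakes.

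**Remark 5** Suppose $R^*$ is replaced by $\inf_{S_g>0}\mathbb E\|b_d(S_g)-b\|^2$, for any given eigenvalues. Then (7) still holds, and (8) holds in the form $\Gamma\ge(1-o(1))L-1$. The upper bounds below remain valid, since this benchmark is larger than (3).

### B. A matching procedure

Set
$$\ell:=\log E,\qquad\theta:=\ell^{-1/5},\qquad B:=\lceil\ell^4\rceil.$$
Split $\{1,\dots,E\}$ into consecutive blocks $\mathcal I_0,\mathcal I_1,\dots$. The first has size in $[B,2B)$ and the others have size $B$. A subscript $(j)$ denotes restriction to $\mathcal I_j$.

Let $\tilde{\mathcal Z}$ be the vector of the first $E$ received averages, and $T_j:=\|\tilde{\mathcal Z}_{(j)}\|^2/B$. Given a variance estimate $\hat v\ge0$ and a threshold $\kappa\ge1$, all our procedures compute
$$\hat b_{(0)}=\tilde{\mathcal Z}_{(0)},\qquad \hat b_{(j)}=\Big(1-\frac{\hat v}{T_j}\Big)\mathbf 1\{T_j>\kappa\hat v\}\,\tilde{\mathcal Z}_{(j)}\quad(j\ge1), \tag{9}$$
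and project the result onto the unit ball. This is a variant of the penalized blockwise Stein rule of Cavalier and Tsybakov [12].

Each sensor privately draws independent $\mathcal N(0,1)$ variables $\zeta_{i1},\dots,\zeta_{iE}$. The first procedure uses them as in the size estimator of [5].

---
**Algorithm 1** Calibration by probing

1. (distributed step) Average $\phi(x_i)y_i$, together with $\zeta_{ip}y_i$ for $p=1,\dots,P$.
2. (local step) Let $\hat v$ be the mean of the squares of the last $P$ averages.
3. (local step) Apply (9) with $\kappa=L(1+\delta)^3$, where $\delta=\max\{P^{-1/4},\theta\}$.

---

**Proposition 6** Alg. 1 belongs to $\mathcal C_P\cap\mathcal O_P$. Under Assumptions 1 and 2 it has $\Gamma=O(L)$, and $\Gamma\le(1+o(1))L$ if $P\to\infty$.

In either class, the optimal ratio is thus bounded if and only if $P=\Omega(\log n)$. It tends to one if and only if $P/\log n\to\infty$.

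### C. Calibration by perturbing the data

The sensors can do better by adding to $\mathcal Z$ a small noise that they can later recognize. Its size reveals the noise level and cannot be imitated by the signal. Deliberate perturbation is also used in Monte Carlo cross-validation [13] and in simulation-extrapolation [14], for other purposes.

Below, $*$ denotes the first index $j\ge1$ that minimizes $T_j$. Undefined expressions are set to zero.

---
**Algorithm 2** Dithering with feedback ($E+1$ scalars)

1. (distributed step) Average $(\phi_e(x_i)+\theta\zeta_{ie})y_i$ for $e=1,\dots,E$.
2. (distributed step) Average $y_i\sum_{e\in\mathcal I_*}\zeta_{ie}\tilde{\mathcal Z}_e/\|\tilde{\mathcal Z}_{(*)}\|$, obtaining $a_{E+1}$.
3. (local step) Set $\tilde v=a_{E+1}\|\tilde{\mathcal Z}_{(*)}\|/(\theta B)$.
4. (local step) Apply (9) with $\hat v=\tilde v\,\mathbf 1\{\tilde v\ge\theta T_*\}$ and $\kappa=1+\theta$.

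---
**Algorithm 3** Dithering with a shared seed ($E$ scalars, one round)

*Off-line work:* all sensors receive the same independent fair bits $\alpha_1,\dots,\alpha_E\in\{0,1\}$.

1. (distributed step) Average $(\phi_e(x_i)+\theta\alpha_e\zeta_{ie})y_i$ for $e=1,\dots,E$.
2. (local step) Let $t$ be the integer power of two with $1/4<t\sqrt{T_*}\le1/2$. Compute
$$c_s=\frac2B\sum_{e\in\mathcal I_*:\ \alpha_e=s}\cos(t\tilde{\mathcal Z}_e)\quad(s=0,1),\qquad\tilde v=\frac2{t^2\theta^2}\log\frac{c_0}{c_1}.$$
3. (local step) Finish as in step 4 of Alg. 2.

---

**Proposition 7** Under Assumptions 1 and 2, Algs. 2 and 3 satisfy, uniformly in the signal, the size and the errors,
$$\mathbb E\|\hat b-b\|^2\le(1+O(\theta))\,R^*(f,S)+O(\log^4E)/S. \tag{10}$$
In particular $\Gamma\le1+o(1)$.

By Prop. 4, dithering alone cannot achieve this with a fixed number of extra scalars. Neither can feedback and a shared seed together, if the first consensus is left unperturbed.

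## VI. NUMERICAL EXAMPLES

Take $\Delta=\log^5E$, so that $\log n\sim\log E$. If $P/\log E\to p\in(0,\infty)$, the optimal ratio in $\mathcal C_P$ converges to the solution of $h(L)=2/p$. The table evaluates this limit; it does not report simulations.

| limiting ratio | 10 | 5 | 2 | 1.5 | 1.1 |
|---|---|---|---|---|---|
| required $P/\log E$ | 1.43 | 2.47 | 10.4 | 27.7 | 454 |

A geometric grid of candidates in $[1,E^{k'}]$ with a fixed common ratio has $P=O(\log E)$ points. With one scalar per candidate, as in [1], the ratio (5) therefore stays bounded away from one, whatever scores are used.

For $P=1$, the best calibration protocol has a ratio of order $(E/\log^5E)^{2/3}$. Alg. 2 exchanges the same number of scalars and has ratio $1+o(1)$.

## VII. CONCLUSIONS

In the finite-precision model of Sec. IV, equation (6) gives the price of calibrating the estimator of [1] without knowing the network size. The price comes from averaging the data unperturbed: a vanishing dither removes it, given either one feedback scalar or a shared seed.

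The lower bound is a worst-case statement. It is attained by weak signals, and our proof needs $S$ to be a large power of $E$. The optimal ratio for smaller networks, and for precision $\beta\ge1$, is not determined here.

## APPENDIX

Write $N:=E^k$ and $\|v\|_A^2:=v^TAv$. Constants may depend on $\beta,k,k'$, and $E$ is large. Assumption 2 gives
$$S^{-\beta}\le E^{-10}S^{-1/2},\qquad\sqrt N\ge E^{20}.$$
Since $\|b\|\le1$, projecting onto the unit ball never increases the error. We therefore assume $\|\hat b\|\le1$.

### A. Gaussian approximation of the transcript

Put $\varepsilon:=N^{1/2-\beta}/E$, so that $\varepsilon\le E^{-11}$ and $\varepsilon\sqrt N\ge E^9$. In this subsection the errors $\eta_t$ are independent $\mathcal N(0,\varepsilon^2/S)$ variables. The first lemma is a local limit theorem, proved by classical exponential tilting.

**Lemma 8** Let $m\le2E$ and $S\ge N$. Let $G_1,\dots,G_S$ be i.i.d. in $[-E,E]^m$ with mean $\bar g$, and put $\Omega:=\operatorname{Cov}(G_1)+\varepsilon^2I$. The density of $S^{-1}\sum_iG_i+\eta$ at $a$ equals $(1+o(1))\,\mathcal N(a;\bar g,\Omega/S)$, uniformly over the law of $G_1$ and over $S\|a-\bar g\|^2_{\Omega^{-1}}\le E^4$.

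**Proof** Define
$$H:=\varepsilon^2\Omega^{-1}\preceq I,\qquad W_i:=S^{-1/2}\Omega^{-1/2}(G_i-\bar g),\qquad r:=\frac{2E\sqrt m}{\varepsilon\sqrt S}\le E^{-7}.$$
Then $S\operatorname{Cov}(W_1)=I-H$, and $|t^TW_1|\le r\|t\|_H$ for all $t\in\mathbb R^m$.

We must compare the density $p$ of $\sum_iW_i+\mathcal N(0,H)$ with the standard normal density at a point $\|z\|\le E^2$. Fourier inversion applied to $y\mapsto e^{z^Ty}p(y)$ gives
$$p(z)=(2\pi)^{-m}\int F(t)\,dt,\qquad F(t):=e^{-w^Tz+w^THw/2}\big(\mathbb Ee^{w^TW_1}\big)^S,\quad w=z+\mathrm it.$$

Let $c>0$ be a small absolute constant, and suppose $\|t\|_H\le c/r$. The centered variable $U=w^TW_1$ satisfies $|U|\le r(\|z\|+\|t\|_H)\le2c$. Hence $\log\mathbb Ee^U=\mathbb EU^2/2+O(\|U\|_\infty\mathbb E|U|^2)$, and so
$$F(t)=\exp\Big(-\frac{\|z\|^2+\|t\|^2}2+O\big(r(\|z\|+\|t\|_H)(\|z\|^2+\|t\|^2)\big)\Big).$$

We split the integral of $e^{\|z\|^2/2}F$ into three parts.

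- On $\|t\|\le E^2$ the remainder is $O(rE^6)=o(1)$. This part equals $(1+o(1))(2\pi)^{m/2}$.
- On the rest of $\{\|t\|_H\le c/r\}$ the remainder is at most $\|t\|^2/4$. This part has modulus at most $e^{-E^4/8}(8\pi)^{m/2}=o(1)$.
- On $\|t\|_H>c/r$ we use $|F(t)|\le F(0)e^{-\|t\|_H^2/2}$. This part has modulus at most $2e^{-c^2/(4r^2)}(4\pi)^{m/2}(\det H)^{-1/2}$. It is $o(1)$, because $\|\Omega\|\le mE^2+1$ gives $(\det H)^{-1/2}=e^{O(E\log E)}$. ∎

Now fix a protocol with $m\le 2E$ scalars, and the value of its shared seed if it has one. For $b\in\mathbb R^E$ let $f_b:=\phi^Tb$, and let $p_{b,S}$ be the density of the transcript under $f_b$.

For a *fixed* vector $a$, put $g_a(z):=(g_t(z;a_1,\dots,a_{t-1}))_{t\le m}$. With the subscript $0$ referring to $f=0$, define
$$\bar g_a:=\mathbb E_0g_a,\qquad\Omega_a:=\operatorname{Cov}_0(g_a)+\varepsilon^2I,\qquad D_a:=\mathbb E_0[g_a\,y\,\phi(x)^T].$$
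For real $S>0$, let
$$q_{b,S}(a):=\mathcal N(a;\bar g_a+D_ab,\Omega_a/S),\qquad\chi_{b,S}(a):=S\|a-\bar g_a-D_ab\|^2_{\Omega_a^{-1}}.$$

**Lemma 9**

(i) Each $q_{b,S}$ is a probability density, under which $\chi_{b,S}$ has the $\chi^2_m$ law.

(ii) Suppose $N\le S\le EN$, $\|b\|\le E^3/\sqrt N$ and $\chi_{b,S}(a)\le E^3$. Then $p_{b,S}(a)=(1+o(1))q_{b,S}(a)$, uniformly in these variables and in the protocol.

**Proof** (i) Let $C_a$ be the lower triangular Cholesky factor of $\Omega_a$. The $t$-th rows of $\bar g_a$, $D_a$ and $C_a$ depend only on $a_1,\dots,a_{t-1}$. So the $t$-th coordinate of $\sqrt S\,C_a^{-1}(a-\bar g_a-D_ab)$ equals $\sqrt S\,a_t/(C_a)_{tt}$ plus a function of the earlier coordinates. Integrating in the order $a_m,\dots,a_1$ shows that this map sends $q_{b,S}$ to the standard normal law.

(ii) Given the data, the transcript has density $\mathcal N(a;S^{-1}\sum_ig_a(z_i),\varepsilon^2I/S)$ at $a$. Thus $p_{b,S}(a)$ is the density in Lemma 8 for the fixed map $g_a$, evaluated at the same point $a$. This removes the feedback, and it remains to compare moments.

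We have $\|f_b\|_\infty\le2E^{7/2}/\sqrt N$. The likelihood ratio of one observation is $\mathcal L=e^{f_by-f_b^2/2}$, and
$$\mathbb E_0(\mathcal L-1-f_by)^2=\int\big(e^{f_b^2}-1-f_b^2\big)\,d\mu\le\|f_b\|_\infty^4.$$
By Cauchy–Schwarz,
$$\sqrt S\,\|\mathbb E_bg_a-\bar g_a-D_ab\|_{\Omega_a^{-1}}\le\sqrt S\,\|f_b\|_\infty^2=O(E^{-12}).$$

On $|y|\le E$ we have $\mathcal L=1+O(E^{-15})$. The complement has probability $O(e^{-E^2/3})$ under both laws. A variance is the minimum of $\mathbb E(\cdot-c)^2$ over $c$, so for unit vectors $u$,
$$\operatorname{Var}_b(u^Tg_a)=(1+O(E^{-15}))\operatorname{Var}_0(u^Tg_a)+O(E^3e^{-E^2/3}).$$
The last term is $O(E^{-15}\varepsilon^2)$. Hence $\operatorname{Cov}_b(g_a)+\varepsilon^2I$ lies between the matrices $(1\pm O(E^{-15}))\Omega_a$.

On $\chi_{b,S}\le E^3$, these changes of mean and covariance multiply the Gaussian density by $1+o(1)$. They also keep $a$ in the range of Lemma 8. ∎

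### B. The lower bound

**Proof (of Prop. 4)** A constant weight $w$ in (3) gives
$$R^*(f_b,S)\le(1-w)^2\|b\|^2+w^2(1+\|f_b\|_\infty^2)E/S. \tag{11}$$

*Step 0: $\Gamma\ge1-o(1)$.* Take $S=N$, no consensus errors, and the prior $b\sim\mathcal N(0,I/N)$. By Jensen's inequality, the Bayes risk given all the data is
$$\mathbb E\operatorname{tr}\Big(NI+\sum_i\phi(x_i)\phi(x_i)^T\Big)^{-1}\ge\frac E{2N}.$$
The region $\|b\|>E^3/\sqrt N$ contributes an exponentially small amount. Outside it, $f_b$ is admissible and (11) with $w=1/2$ has integral at most $(1+o(1))E/(2N)$. Since $\Delta=o(E)$, the claim follows.

From now on $N\le S\le EN$, and we use the Gaussian errors of Appendix A. Each exceeds $S^{-\beta}$ in modulus with probability at most $2e^{-E/2}$. Replacing it by zero on that event makes it admissible and changes the risk by $O(Ee^{-E/2})$. By Step 0, for $\|b\|\le E^3/\sqrt N$,
$$\int\|\hat b-b\|^2p_{b,S}\le(1+o(1))\,\Gamma\,\big(R^*(f_b,S)+\Delta/S\big). \tag{12}$$

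*Step 1: the information matrix hardly depends on the transcript.* Let $J_a:=D_a^T\Omega_a^{-1}D_a$. Under $f=0$ the vector $y\phi(x)$ has covariance $I$, so $J_a\preceq I$. We claim that we may assume, for a deterministic matrix $J$,
$$E^{-3}I\preceq J\preceq I,\qquad(1-E^{-2})J\preceq J_a\preceq J\quad\text{for all }a. \tag{13}$$

In $\mathcal C_P$, the first $E$ rows of $D_a$ equal $I$, and the leading block of $\Omega_a$ equals $(1+\varepsilon^2)I$, up to exponentially small clipping errors. Dropping the other messages can only decrease $J_a$. Thus (13) holds with $J=I$. This choice does not depend on the shared seed, so all the uniform estimates below can be integrated over that seed.

In $\mathcal O_P$, the matrix $J:=J_a$ is constant. Suppose $u^TJu<E^{-3}$ for a unit vector $u$, and take $b=E^{5/4}u/\sqrt N$. The Gaussian laws $q_{b,N}$ and $q_{0,N}$ have divergence $N\|b\|_J^2/2=o(1)$. By Lemma 9, $p_{b,N}$ and $p_{0,N}$ are at total variation distance $o(1)$. One of the two risks is then at least $(1/4-o(1))\|b\|^2$, while both denominators in (5) are at most $3E/N$. So $\Gamma\ge E^{3/2}/13>n\ge L$, and the proposition holds. This proves the claim.

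*Step 2: a large network imitates a small one.* Completing the square,
$$\chi_{b,S}(a)=S\big(Q_a+\|b-\bar b_a\|^2_{J_a}\big),$$
where $Q_a\ge0$ and $\bar b_a$ depend only on $a$. For $\rho>1$ define
$$\Pi:=\frac{\rho-1}{\rho N}J^{-1},\qquad\bar q_\rho:=\int q_{b,\rho N}\,\mathcal N(b;0,\Pi)\,db,$$
$$\tilde q_\rho(a):=\rho^{P/2}e^{-(\rho-1)NQ_a/2}\,q_{0,N}(a).$$
With $\Sigma_a:=\Pi+(\rho NJ_a)^{-1}$, Gaussian integration gives
$$\frac{\bar q_\rho(a)}{\tilde q_\rho(a)}=\det(NJ_a\Sigma_a)^{-1/2}\exp\Big(-\tfrac12\,\bar b_a^T(\Sigma_a^{-1}-NJ_a)\bar b_a\Big).$$

By (13), $(1-E^{-2})(NJ_a)^{-1}\preceq\Sigma_a\preceq(NJ_a)^{-1}$. The ratio is therefore at most $(1-E^{-2})^{-E/2}$.

If we use $\Pi/(1-E^{-2})$ in place of $\Pi$, then $(NJ_a)^{-1}\preceq\Sigma_a\preceq(1-E^{-2})^{-1}(NJ_a)^{-1}$. The ratio is then at least $(1-E^{-2})^{E/2}$, and its numerator is still a probability density. Hence, uniformly in $\rho$,
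$$\bar q_\rho\le(1+o(1))\,\tilde q_\rho,\qquad\int\tilde q_\rho\le1+o(1). \tag{14}$$

For $0<\delta\le1$ we have $e^{-\delta\rho NQ_a/2}\tilde q_\rho=(1+\delta)^{-P/2}\tilde q_{(1+\delta)\rho}$. Markov's inequality and (14) give
$$\int_{\rho NQ_a<(1-\delta)P}\bar q_\rho\le2e^{\delta(1-\delta)P/2}(1+\delta)^{-P/2}\le2e^{-P\delta^2/4}. \tag{15}$$

*Step 3: comparing the two risks.* Let $\rho\le E$ be bounded away from one, with $\rho N$ an integer. Assume that $\delta=1$ or $P\delta^2\to\infty$. Under the law $\mathbb Q$, draw $b\sim\mathcal N(0,\Pi)$ and then $a\sim q_{b,\rho N}$. Let $\mathcal G$ be the event
$$\|b\|\le E^3/\sqrt N,\qquad\chi_{b,\rho N}\le E^3,\qquad\chi_{0,N}\le E^3,\qquad\rho NQ_a\ge(1-\delta)P.$$

Each condition has probability tending to one. For the first, use $\Pi\preceq E^3I/N$. For the second, use Lemma 9(i). For the third, use the same lemma and $\bar q_\rho\le2E^{E/2}q_{0,N}$. The fourth always holds if $\delta=1$, and otherwise follows from (15).

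Put $\tau^2:=\operatorname{tr}\Pi\ge(\rho-1)E/(\rho N)$. Since $\mathbb E_{\mathbb Q}\|b\|^4\le3\tau^4$,
$$\mathbb E_{\mathbb Q}\big[\|b\|^2\mathbf 1_{\mathcal G}\big]=(1-o(1))\tau^2.$$

For the large network, use Lemma 9(ii), (12), and (11) with $w=1-1/\rho$. Since $\Delta/(\rho N)\le\tau^2/(n(\rho-1))=o(\tau^2/\rho)$,
$$\mathbb E_{\mathbb Q}\big[\|\hat b-b\|^2\mathbf 1_{\mathcal G}\big]\le(1+o(1))\,\Gamma\tau^2/\rho. \tag{16}$$

For the small network, put
$$\Lambda:=\rho^{P/2}e^{-(1-1/\rho)(1-\delta)P/2}\le e^{P(h(\rho)+\delta)/2}.$$
On transcripts that satisfy the last two conditions of $\mathcal G$, (14) and Lemma 9(ii) give $\bar q_\rho\le(1+o(1))\Lambda p_{0,N}$. Since $R^*(0,N)=0$, (12) yields
$$\mathbb E_{\mathbb Q}\big[\|\hat b\|^2\mathbf 1_{\mathcal G}\big]\le(1+o(1))\frac{\Lambda\Gamma\Delta}N\le(1+o(1))\frac{\Lambda\Gamma\rho\,\tau^2}{n(\rho-1)}.$$

The triangle inequality in $L^2(\mathbb Q)$ now gives
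$$1-o(1)\le\sqrt{\frac\Gamma\rho}\left(1+\sqrt{\frac\rho{\rho-1}\cdot\frac{\rho\Lambda}n}\,\right). \tag{17}$$

*Step 4: choosing $\rho$.* We round $\rho$ down to a multiple of $1/N$. For fixed $P$, take $\delta=1$ and $\rho=n^{2/(P+2)}$. Then $\rho\to\infty$ and $\rho\Lambda\le n$, so (17) gives (7).

For $P\to\infty$ we use the identity
$$h(ss')-h(s)-h(s')=(1-1/s)(1-1/s')\ge0\qquad(s,s'\ge1). \tag{18}$$
Fix $s\in(1,2)$. If $L\le s^3$, Step 0 gives $\Gamma\ge(1-o(1))L/s^3$. Otherwise take $\rho=L/s$ and $\delta=h(s)/2$. By (6) and (18),
$$\rho\Lambda/n\le e^{P(h(\rho)+\delta-h(L))/2}\le e^{-P\delta/2}\to0.$$
Thus (17) gives $\Gamma\ge(1-o(1))L/s$. Letting $s\downarrow1$ proves (8). ∎

**Proof (of Remark 5)** The limits $S_g\to0$ and $S_g\to\infty$ give (11) for $w=0$ and $w=1$. With $w=1$, Step 0 yields $\Gamma\ge1/2-o(1)$, which suffices for (12). Steps 1 and 2 are unchanged. In (16), and hence in the first factor of (17), $\rho$ is replaced by $\rho-1$. Step 4 then gives the stated bounds; the case $L\le s^3$ is trivial because $L/s^3-1\le0$. ∎

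### C. The upper bounds

Put
$$v:=\frac{\mathbb Ey^2}S\in\Big[\frac1S,\frac2S\Big],\qquad u_j:=\frac{\|b_{(j)}\|^2}{Bv},\qquad V_e:=\frac1S\sum_i\zeta_{ie}y_i,\qquad v':=\frac1{S^2}\sum_iy_i^2.$$
The vector $V/\sqrt{v'}$ is standard normal and independent of the data. In the absence of clipping,
$$\tilde{\mathcal Z}_e=\mathcal Z_e+\theta\alpha_eV_e+\eta_e,$$
where $\alpha\equiv0$ in Alg. 1 and $\alpha\equiv1$ in Alg. 2.

We call a probability *overwhelming* if it is $1-O(e^{-c\ell^2})$. The complement of such an event contributes $o(1/S)$ to the risk.

**Lemma 10** We have
$$Bv\sum_{j\ge1}\frac{u_j}{1+u_j}\le R^*(f,S)+\frac3S. \tag{19}$$
In each algorithm, with overwhelming probability, no message is clipped, $v'=v(1+O(1/\ell))$, and $\|\tilde{\mathcal Z}_{(0)}-b_{(0)}\|^2\le5B/S$. On the same event, for all $j\ge1$, all $w\in[0,1]$ and all admissible errors,
$$T_j=v(1+u_j)(1+O(\theta^2)),\qquad\|\mathcal Z_{(j)}\|^2\le2BT_j, \tag{20}$$
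$$\|w\tilde{\mathcal Z}_{(j)}-b_{(j)}\|^2=Bv\big[(1-w)^2u_j+w^2\big](1+O(\theta^2)), \tag{21}$$
$$\|V_{(j)}\|^2=Bv(1+O(1/\ell)),\qquad\langle V_{(j)},\mathcal Z_{(j)}\rangle=O(BT_j/\ell). \tag{22}$$

**Proof** For monotone weights, summation by parts and Assumption 1 give $|\sum_ew_e^2(\phi_e^2-1)|\le1$. The risk in (3) is therefore at least
$$\sum_e\big[(1-w_e)^2b_e^2+vw_e^2\big]-3/S.$$
Let $w$ be the first weight in block $j\ge1$. The bias terms of block $j$ and the variance terms of block $j-1$ sum to at least $Bv[(1-w)^2u_j+w^2]\ge Bvu_j/(1+u_j)$. This proves (19).

With overwhelming probability, all $|\nu_i|$ and $|\zeta_{ie}|$ are at most $\ell$. All messages are then polylogarithmic, so none is clipped. We may also truncate the $\nu_i$ symmetrically at $\ell$, which preserves means and changes their second moments by $O(e^{-c\ell^2})$.

We use Talagrand's inequality in the form of [15, Thms. 1.1 and 1.2]. Let $W$ be the norm of a sum of independent centered vectors, each of norm at most $M$. Let $\varsigma^2$ be the largest eigenvalue of the covariance of the sum. Then
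$$\mathbb P(|W-\mathbb EW|\ge t)\le2\exp\Big(-\frac{t^2}{2\varsigma^2+4M\,\mathbb EW+3Mt}\Big).$$

Let $\xi:=\mathcal Z-b$ and $W=\|\xi_{(j)}\|$, for $j\ge0$. Here $\varsigma^2\le2/S$, $M\le E/S$ and $\mathbb EW^2=(|\mathcal I_j|+O(1))v$. Integrating the tail bound gives $\operatorname{Var}W=O(v)$. Take $t=\ell\sqrt v$, and apply the same inequality to the projection of $\xi_{(j)}$ on $b_{(j)}$. Since $\ell/\sqrt B\le1/\ell$, with overwhelming probability
$$\|\xi_{(j)}\|^2=|\mathcal I_j|\,v\,(1+O(1/\ell)),\qquad\langle\xi_{(j)},b_{(j)}\rangle=O(Bv\sqrt{u_j}/\ell).$$
Hoeffding's inequality gives the estimate of $v'$.

Now condition on the data and on $\alpha$. Gaussian tail bounds give the first part of (22). They also show that the inner products of $V_{(j)}$ and of $(\alpha_eV_e)_{e\in\mathcal I_j}$ with each $d\in\{b_{(j)},\xi_{(j)},\mathcal Z_{(j)}\}$ are $O(\ell\sqrt v\,\|d\|)$.

Since $|\eta_e|\le E^{-10}\sqrt v$, the vector $\tilde\xi:=\tilde{\mathcal Z}-b$ satisfies
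$$\|\tilde\xi_{(j)}\|^2=|\mathcal I_j|\,v\,(1+O(\theta^2)),\qquad\langle\tilde\xi_{(j)},b_{(j)}\rangle=O(Bv\sqrt{u_j}/\ell).$$
Expanding the squares gives (20) and (21), using $2w(1-w)\sqrt{u_j}\le(1-w)^2u_j+w^2$. The second part of (22) follows from (20). A union bound over the blocks completes the proof. ∎

We work on the event of Lemma 10 from now on. Put
$$X_j:=\frac{\hat v(1+u_j)}{T_j}=\frac{\hat v}v\,(1+O(\theta^2)).$$
By (21), the squared error of (9) in block $j\ge1$ is $Bv\psi_j(1+O(\theta^2))$, where
$$\psi_j=\begin{cases}\dfrac{u_j+(1-X_j)^2}{1+u_j}&\text{if }\kappa X_j<1+u_j,\\[2mm]u_j&\text{otherwise.}\end{cases} \tag{23}$$

**Proof (of Prop. 6)** Let $X:=\sum_{p\le P}V_p^2/(Pv')$, which has the law of $\chi^2_P/P$. Then
$$X_j=X(1+O(\theta^2))+O(E^{-10}).$$
With expectations restricted to the event of Lemma 10, this gives $\mathbb E(1-X_j)^2=O(1/P+\theta^4)=O(\delta^4)$. By (23),
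$$\psi_j\le\frac{u_j}{1+u_j}\,\kappa\max\{1,X_j\}+\frac{(1-X_j)^2}{1+u_j}\,\mathbf 1\{\kappa X_j<1+u_j\}.$$
The first term has mean at most $(1+O(\delta))L\,u_j/(1+u_j)$. If $u_j\ge\delta$, the second has mean $O(\delta^3)\,u_j/(1+u_j)$.

If $u_j<\delta$, the indicator forces $X_j<1/(L(1+\delta)^2)$. The second term is then at most one. Moreover $X<1/(L(1+\delta))$, because $\theta^2=o(\delta)$ and $E^{-10}=o(\delta/L)$. The Chernoff bound gives $\mathbb P(X\le1/s)\le e^{-Ph(s)/2}$ for $s\ge1$. By (6) and (18), the event therefore has probability at most
$$e^{-Ph(L)/2}\,e^{-Ph(1+\delta)/2}\le\frac Ln\,e^{-c\sqrt P}.$$

Sum over the at most $E/B$ blocks, and use (19) and $E/n=\Delta$. We obtain
$$\mathbb E\|\hat b-b\|^2\le(1+O(\delta))\,L\,R^*(f,S)+O\big(B+L+L\Delta e^{-c\sqrt P}\big)/S.$$
Both claims follow, since $B=o(\Delta)$ and $L\ge1$. ∎

**Proof (of Prop. 7)** We first show that, with overwhelming probability,
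$$|\tilde v-v|=O(\theta^3T_*). \tag{24}$$
Recall that $1/\ell=\theta^5$, and that $v/2\le T_j\le1$ by (20).

For Alg. 2, (22) gives $\langle V_{(j)},\tilde{\mathcal Z}_{(j)}\rangle=\theta Bv+O(BT_j/\ell)$ for every $j\ge1$, and hence for $j=*$. The error in $a_{E+1}$ changes $\tilde v$ by $O(E^{-10}T_*/\theta)$. Thus $|\tilde v-v|=O(\theta^4T_*)$.

For Alg. 3, the frequency $t$ is one of the $O(\ell)$ powers of two in $[1/4,v^{-1/2}]$. Fix such a $t$ and a block $j\ge1$, and condition on the data. Without consensus errors, $c_0$ and $c_1$ are averages of $B$ independent variables bounded by $2$. Their means are
$$\bar c:=\frac1B\sum_{e\in\mathcal I_j}\cos(t\mathcal Z_e)\qquad\text{and}\qquad\bar c\,e^{-t^2\theta^2v'/2}.$$
By Hoeffding's inequality, with overwhelming probability both are within $O(1/\ell)$ of their means, simultaneously for all $t$ and $j$. Consensus errors add $O(E^{-10})$.

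For the selected pair $(t,*)$, (20) gives $\bar c\ge1-t^2T_*\ge3/4$, and $t^2v'\le1$. Hence
$$\log(c_0/c_1)=t^2\theta^2v'/2+O(1/\ell).$$
Since $t^{-2}\le16T_*$, (24) follows.

There are now two cases.

- If $\tilde v<\theta T_*$, then $\hat v=0$ and $\psi_j=1$. By (24), $v\le2\theta T_*$, so $1+u_j\ge1/(3\theta)$ for every $j\ge1$.
- If $\tilde v\ge\theta T_*$, then (24) gives $X_j=1+O(\theta^2)$. A discarded block has $1+u_j\le\kappa X_j=1+O(\theta)$. A retained block has $u_j>\kappa X_j-1\ge\theta/2$, so $(1-X_j)^2=O(\theta^3)u_j$.

In both cases (23) gives $\psi_j\le(1+O(\theta))\,u_j/(1+u_j)$. Summing with (19) and adding the error of block $0$ proves (10). ∎
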